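\documentclass{amsart}
\usepackage{amssymb}
\title{The Rate of Divergence of Expected Utility for Universal AI}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\Pall}{P_{\mathrm{all}}}
\newcommand{\Ptot}{P_{\mathrm{tot}}}

\begin{document}
\begin{titlepage}
\maketitle
\end{titlepage}

\section{Abstract}

We study an agent whose prior gives weight to every computable environment. De Blanc (2009) proved that if its utility function is computably unbounded from above, then each policy has expected utility $+\infty$ or undefined. We determine how fast the expectation diverges and how far the computability assumption can be weakened.

Take a Solomonoff prior, a computable policy, and a computable utility function unbounded from above. We show that the expectation of the utility clipped to $[0,t]$ has exact order $t\tau(t)$, where $\tau(t)$ is the probability that a universal machine halts after more than $t$ steps. The quotient by $t\tau(t)$ always converges if programs that may stall are kept in the prior, and it never converges if they are discarded. In the first case the limit is a finite number by which policies can be compared. We also show that de Blanc's theorem extends to utility functions computed with an oracle if and only if the oracle computes no diagonally noncomputable function.

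\section{AI Formalism}

We use the deterministic model of de Blanc (2009), which is a version of the AIXI setting (Hutter, 2007). Actions come from a nonempty decidable set $Y\subseteq\N$. Perceptions come from a decidable set $X\subseteq\N$ containing two distinct elements $c,c'$. We write $x_1^n$ for $(x_1,\dots,x_n)$, and $s\sqsubseteq z$ when $s$ is a prefix of $z$.

An \emph{environment} $q$ maps the nonempty string of actions taken so far to the next perception. We allow $q$ to be partial; if it gives no answer, the interaction stalls. A \emph{policy} is a total function which chooses the next action from the past actions and perceptions.

Throughout, the agent has already taken actions $y_1^n$ and received perceptions $x_1^n$. Let $\Hist$ be the set of environments with $q(y_1^k)=x_k$ for $1\le k\le n$. A \emph{run} is a finite or infinite sequence of perceptions beginning with $x_1^n$. For $q\in\Hist$, let $W_p(q)$ be the run obtained by following the policy $p$ from now on.

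A \emph{payoff} is a real-valued function $Z$ on $\Hist$, always assumed measurable. A utility function $U$ assigns real numbers to runs, and so gives each policy the payoff
\[
Z_p(q)=U(W_p(q)).
\]
Other payoffs are also of interest. One is the difference $Z_p-Z_{p'}$. Another is a utility which depends on parts of the environment that the agent never sees.

Given a prior $P$, put $Z^+=\max(Z,0)$ and define the \emph{tail} and the \emph{capped value} of $Z$ by
\[
T_Z(t)=P(Z>t\mid\Hist),\qquad
V_Z(t)=E\bigl(\min(Z^+,t)\mid\Hist\bigr)=\int_0^t T_Z(v)\,dv .
\]
De Blanc's conclusion, that $E(Z_p\mid\Hist)$ is $+\infty$ or undefined, is equivalent to $V_{Z_p}(t)\to\infty$. In asymptotic statements $t$ tends to infinity through the integers. Constants may depend on the prior, the history and the payoff.

\section{Assumptions about the Prior}

We use standard facts about computability and randomness, for which see Downey and Hirschfeldt (2010). Let $(\theta_e)$ be a standard numbering of the partial computable functions on $\N$. Let $(\phi_i)$ be an acceptable numbering of the partial computable environments. Thus any effectively given family of programs has a computable injective family of indices. De Blanc's proof also requires such indices to be computable.

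Call a prior \emph{admissible} if there is a computable $\rho:\N\to\mathbb{Q}$ with
\[
0<\rho(i)\le P(\{\phi_i\})\qquad\text{whenever $\phi_i$ is total.}
\]
This is de Blanc's assumption. After replacing any nonpositive values by $1$, we may suppose that $\rho$ is positive everywhere.

Admissibility only bounds probabilities from below, so an exact rate needs a more specific prior. A function $\mu:\N\to[0,\infty)$ is \emph{lower semicomputable} if it is the pointwise limit of a computable nondecreasing sequence of rational functions. A \emph{universal weight} is a summable lower semicomputable $w$ such that
\begin{equation}\label{dom}
\mu=O(w)\quad\text{for every summable lower semicomputable }\mu .
\end{equation}
By the coding theorem, $w(i)=2^{-K(i)}$ is an example, where $K$ is prefix complexity. We write $w(S)=\sum_{i\in S}w(i)$.

Each universal weight gives two \emph{Solomonoff priors}. The prior $\Pall$ draws $i$ with probability proportional to $w(i)$ and uses the environment $\phi_i$. Like the mixture used by AIXI, it includes programs that stall. The prior $\Ptot$ is $\Pall$ conditioned on $\phi_i$ being total, so it lives on de Blanc's hypothesis space. Both are admissible, by \eqref{dom} with $\mu(i)=(i+1)^{-2}$.

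The set $J=\{i:\phi_i\in\Hist\}$ is computably enumerable (c.e.). Put $I=J$ for $\Pall$, and $I=\{i\in J:\phi_i\text{ is total}\}$ for $\Ptot$. In both cases
\begin{equation}\label{post}
T_Z(t)=w(\{i\in I:Z(\phi_i)>t\})/w(I).
\end{equation}

Finally we need a scale on which to measure tails. Let $\Omega$ be the halting probability of a universal self-delimiting machine, and let $\Omega_t$ be the probability that it halts within $t$ steps. Put
\[
\delta_s=\Omega_s-\Omega_{s-1}\quad(s\ge1),\qquad\delta_0=0,\qquad
\tau(t)=\Omega-\Omega_t=\sum_{s>t}\delta_s .
\]
We use only that $(\Omega_t)$ is a computable nondecreasing sequence of rationals whose limit is Martin-L\"of random. In particular $\Omega$ is irrational and $\tau(t)>0$.

\section{Assumptions about the Utility Function}

We need one condition for lower bounds and another for upper bounds. Let $A\subseteq\N$ be an oracle.

\begin{definition}\label{unb}
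A payoff $Z$ is \emph{$A$-unbounded} if there are uniformly computable total environments $q_0,q_1,\ldots\in\Hist$ and an $A$-computable $H:\N\to\N$ such that $Z(q_{H(k)})\ge k$ for all $k$.

A utility function $U$ is \emph{$A$-unbounded} if there is a partial $A$-computable integer-valued function $U_L$ on finite runs, unbounded from above, such that $U_L(s)\le U(z)$ whenever $U_L(s)$ is defined and $z$ is an infinite run extending $s$.

When $A=\emptyset$ we say \emph{computably unbounded}.
\end{definition}

For $A=\emptyset$, the condition on $U$ is the hypothesis of de Blanc's theorem. The next lemma adapts his construction of high-utility environments.

\begin{lemma}\label{reduce}
If $U$ is $A$-unbounded, then so is $Z_p$ for every policy $p$. If $p$ and $p'$ choose different next actions, then $Z_p-Z_{p'}$ is also $A$-unbounded.
\end{lemma}

\begin{proof}
List the finite runs computably as $s_0,s_1,\dots$, and let $a$ be the next action of $p$. Define $q_j$ on an action string of length $\ell$ as follows. If $\ell>n$ and action number $n+1$ is $a$, it returns symbol number $\ell$ of $s_jccc\dots$. Otherwise it returns symbol number $\ell$ of $x_1^nccc\dots$. Then $q_j\in\Hist$, and
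\[
Z_p(q_j)=U(s_jccc\dots),\qquad Z_{p'}(q_j)=U(x_1^nccc\dots).
\]
Fix an integer $m\ge|U(x_1^nccc\dots)|$. To compute $H(k)$, run $U_L$ on all the $s_j$ in parallel until some $j$ with $U_L(s_j)\ge k+m$ appears.
\end{proof}

\begin{definition}\label{near}
Under a Solomonoff prior, a payoff $Z$ is \emph{nearly computable} if there are an integer $b$ and an algorithm with the following properties.
\begin{itemize}
\item On each input $i$ it prints at least one and at most $b$ integers. It need not halt.
\item The last integer printed, $u(i)$, satisfies $|Z(\phi_i)-u(i)|\le b$ for all $i\in I$.
\end{itemize}
\end{definition}

If $p$ is computable, then $Z_p$ is nearly computable in each of the following cases.

\begin{itemize}
\item \emph{$U$ is computable in de Blanc's sense.} This means that each prefix $s$ of an infinite run $z$ has computable bounds $U_L(s)\le U(z)\le U_U(s)$, possibly infinite, which converge to $U(z)$ along $z$. The algorithm prints $0$ and simulates the run. At the first $s$ with $U_U(s)-U_L(s)\le1$, it prints $\lfloor U_L(s)\rfloor$.

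Under $\Ptot$ such an $s$ is always reached. Under $\Pall$ we must also value finite runs, an issue discussed by Wyeth and Hutter (2025). Our convention is that a run which stalls before reaching such an $s$ is worth $0$. A run which stalls later may have any value in $[U_L(s),U_U(s)]$.

\item \emph{The agent has a finite lifetime $m$.} Here $U$ is a computable function of the first $m$ perceptions, or of the whole run if it is shorter. The algorithm prints an integer approximation at the start and after each of these perceptions. This covers sums of unbounded rewards, whether a stalled run keeps its rewards or forfeits them.

\item \emph{$U$ is a St.\ Petersburg utility}, equal to $2^k$ on runs beginning with $x_1^nc^kc'$ and to $0$ on all other runs. This example is computably unbounded and needs only two perceptions.
\end{itemize}

In the first case, $U$ is computably unbounded as soon as it is unbounded from above on infinite runs.

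\section{Results}

We begin with the question of which oracles preserve divergence. A total function $d:\N\to\N$ is \emph{diagonally noncomputable} (DNC) if $d(e)\ne\theta_e(e)$ whenever $\theta_e(e)$ is defined.

De Blanc (2007, 2009) treats $A=\emptyset$. Bauwens and Terwijn (2011) show that a function with finite expectation under a universal weight can be unbounded if it is upper semicomputable, but not if it is lower semicomputable. In effect their example shows that divergence fails for the halting problem $\emptyset'$. The following theorem decides every oracle. It rests on the connection between DNC functions and complexity found by Kjos-Hanssen, Merkle and Stephan (2011).

\begin{theorem}\label{oracle}
Let $A$ be an oracle.
\begin{itemize}
\item[(a)] If $A$ computes no DNC function, then $E(Z^+\mid\Hist)=\infty$ for every admissible prior and every $A$-unbounded payoff $Z$.
\item[(b)] If $A$ computes a DNC function, then there is an $A$-unbounded utility function $U\ge0$ such that $E(Z_p\mid\Hist)<\infty$ for every Solomonoff prior and every computable policy $p$. If $X$ is infinite, $U$ can be an $A$-computable function of the next perception.
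\end{itemize}
\end{theorem}

\begin{proof}
(a) Suppose $E(Z^+\mid\Hist)<M$ for an integer $M$, and take $(q_j)$ and $H$ from Definition \ref{unb}. Let $G(e)$ be an index, computable from $e$, of the environment which first computes $j=\theta_e(e)$ and then behaves as $q_j$. Whenever $\theta_e(e)=j$, admissibility gives
\[
\rho(G(e))\,Z(q_j)\le P(\{q_j\}\mid\Hist)\,Z^+(q_j)<M .
\]
The total $A$-computable function $d(e)=H(\lceil M/\rho(G(e))\rceil)$ satisfies $\rho(G(e))Z(q_{d(e)})\ge M$. Hence $d$ is DNC, a contradiction.

(b) Let $d$ be an $A$-computable DNC function. Given a binary string $\sigma$, compute an index $e(\sigma)$ of the following program. It ignores its input, runs the universal machine on $\sigma$, decodes the output as a finite table indexed by binary strings, and returns the entry at $\sigma$.

Let $m_j$ code the table $(d(e(\sigma)))_{|\sigma|<j}$. If a program $\sigma$ with $|\sigma|<j$ had output $m_j$, then $\theta_{e(\sigma)}(e(\sigma))$ would equal $d(e(\sigma))$. So $K(m_j)\ge j$, and in particular $m_j\to\infty$. Passing to a subsequence gives an $A$-computable sequence $k_0<k_1<\cdots$ with $K(k_j)\ge j$.

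Choose a computable sequence of finite runs $s_k$, none a prefix of another. If $X$ is infinite, append the $k$th element of $X$ to $x_1^n$; otherwise use $x_1^nc^kc'$. Let $U(z)=j$ if $s_{k_j}\sqsubseteq z$, and let $U(z)=0$ if there is no such $j$. Then $U$ is $A$-unbounded. For computable $p$, the function
\[
\mu(k)=w(\{i\in J:s_k\sqsubseteq W_p(\phi_i)\})
\]
is summable and lower semicomputable, so $\mu(k)\le C2^{-K(k)}$ for some $C$. Therefore
\[
E(Z_p\mid\Hist)\le\frac1{w(I)}\sum_j j\,\mu(k_j)\le\frac{C}{w(I)}\sum_j j2^{-j}<\infty.\qedhere
\]
\end{proof}

\begin{corollary}\label{diff}
Let $P$ be admissible and let $U$ be $A$-unbounded, where $A$ computes no DNC function. Then every policy has expected utility $+\infty$ or undefined. If $p$ and $p'$ choose different next actions, then $E(Z_p-Z_{p'}\mid\Hist)$ is undefined, even when $U\ge0$.
\end{corollary}

\begin{proof}
By Lemma \ref{reduce}, Theorem \ref{oracle}(a) applies to $Z_p$, to $Z_p-Z_{p'}$ and to $Z_{p'}-Z_p$.
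\end{proof}

The first assertion with $A=\emptyset$ is de Blanc's theorem. We turn now to the rate. Call a function $g:\N\to\N$ an \emph{order} if it is computable, nondecreasing and unbounded. De Blanc's hypotheses alone already force the capped value to grow almost linearly.

\begin{theorem}\label{linear}
If $P$ is admissible and $Z$ is computably unbounded, then $g(t)T_Z(t)\to\infty$ and $g(t)V_Z(t)/t\to\infty$ for every order $g$.
\end{theorem}

\begin{proof}
Let $G(e,j)$ be a computable index for the following environment. It computes $i=\theta_e(j+1)$, finds the least $t\ge j$ with $g(t)\rho(i)\ge j$, and then behaves as $q_{H(t)}$. The Recursion Theorem gives an $e$ with $\theta_e(j)=G(e,j)$ for all $j$. Writing $i_j=G(e,j)$, we obtain numbers $t_j\ge j$ such that
\[
\phi_{i_j}=q_{H(t_j)},\qquad g(t_j)\rho(i_{j+1})\ge j .
\]
For $t\ge t_0$, let $j$ be largest with $t_j\le t$. Then $Z(\phi_{i_{j+1}})\ge t_{j+1}>t$, so
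\[
g(t)T_Z(t)\ge g(t_j)\rho(i_{j+1})\ge j .
\]
This $j$ tends to infinity with $t$. Finally, $V_Z(t)\ge tT_Z(t)$.
\end{proof}

For Solomonoff priors we can find the rate exactly. We need three lemmas about $\tau$. The first is due to Ku\v cera and Slaman (2001), and we give the covering proof presented by Bienvenu and Shen (2012).

\begin{lemma}\label{ks}
If $(a_s)$ is a computable summable sequence of nonnegative rationals, then $\sum_{s\ge t}a_s\le C\tau(t)$ for some $C$ and all $t$.
\end{lemma}

\begin{proof}
Given $k$, put $z_{-1}=0$, $v_s=\max(z_{s-1},\Omega_s)$ and $z_s=v_s+2^{-k}a_s$. The intervals $(v_s,z_s)$ are computable uniformly in $k$ and have total length $2^{-k}\sum_s a_s$. Since $\Omega$ is random, there is a $k$ for which none of them contains $\Omega$. Their endpoints are rational, so induction gives $z_s<\Omega$ for all $s$. For $r\ge t$ it follows that $\Omega>z_r\ge\Omega_t+2^{-k}\sum_{s=t}^r a_s$.
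\end{proof}

Barmpalias and Lewis-Pye (2017) proved that for such a computable series the ratio $\sum_{s>t}a_s/\tau(t)$ converges; see also Miller (2017) and Titov (2024). Their theorem concerns the mass discovered after time $t$. We need the mass located beyond $t$, and a program may run for a very long time before producing a small utility. So we must allow terms which are only lower semicomputable. The proof below maximizes a score over alternating sequences. This is the method of Bishop (1966), whose inequality Andreev and Shen (2025) applied to the computable case.

\begin{lemma}\label{limit}
If $\mu:\N\to[0,\infty)$ is summable and lower semicomputable, then $\sum_{k>t}\mu(k)/\tau(t)$ converges to a finite limit.
\end{lemma}

\begin{proof}
Enumerate $\mu$ by placing, at each stage $s\ge1$, a rational mass $a_s\ge0$ at a point $k_s$. By inserting stages with $a_s=k_s=0$, we can arrange that $k_s\le s$. With brackets denoting indicators, we have
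\[
S(t):=\sum_{k>t}\mu(k)=\sum_s a_s[t<k_s],\qquad \tau(t)=\sum_s\delta_s[t<s].
\]
Let $S_s$ and $\tau_s$ be these sums through stage $s$. They vanish for $t\ge s$, and they converge uniformly to $S_\infty=S$ and $\tau_\infty=\tau$.

Since $S(t)\le\sum_{s>t}a_s$, Lemma \ref{ks} shows that $S/\tau$ is bounded. Suppose it has no limit. Choose rationals $0<\alpha<\beta$ such that each of $S(t)<\alpha\tau(t)$ and $S(t)>\beta\tau(t)$ holds for infinitely many $t$.

A \emph{chain} of length $N\ge0$ is a sequence $\pi=(\ell_1<h_1<\dots<\ell_N<h_N)$ of natural numbers. Its score at stage $s\le\infty$ is
\[
F_s(\pi)=\sum_{j=1}^N\bigl(\alpha\tau_s(\ell_j)-S_s(\ell_j)\bigr)
+\sum_{j=1}^N\bigl(S_s(h_j)-\beta\tau_s(h_j)\bigr).
\]
Let $s$ be finite. The score is unchanged if we delete the pairs with $\ell_j\ge s$ and then lower the last entry to $s$ if it exceeds $s$. So the maximum score $\Phi_s$ is attained among the finitely many chains with all entries at most $s$. Compute such a maximizer $\pi_s$, and let $N_s$ be its length. We have $\Phi_0=0$, and the empty chain shows that $\Phi_s\ge0$.

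We first show that $\sum_sN_s\delta_s$ is finite. For the entries of $\pi_s$,
\[
F_s(\pi_s)-F_{s-1}(\pi_s)
=\delta_s\sum_j\bigl(\alpha[\ell_j<s]-\beta[h_j<s]\bigr)
-a_s\sum_j\bigl([\ell_j<k_s]-[h_j<k_s]\bigr).
\]
The second sum is nonnegative because $\ell_j<h_j$. Every entry except possibly the last is less than $s$, so the first sum is at most $\alpha N_s-\beta(N_s-1)$. As $F_{s-1}(\pi_s)\le\Phi_{s-1}$, we get
\[
\Phi_s\le\Phi_{s-1}+\beta\delta_s-(\beta-\alpha)N_s\delta_s .
\]
Summing over $s$ gives $\sum_sN_s\delta_s\le\beta/(\beta-\alpha)$.

Next we show that $N_s\to\infty$. Fix $N$, and let $\Phi_s^N$ be the supremum of $F_s$ over chains of length at most $N$. Uniform convergence gives $\Phi_s^N\to\Phi_\infty^N$.

Take a sequence of such chains whose scores $F_\infty$ tend to $\Phi_\infty^N$. After passing to a subsequence, they have a common length, and each entry is either constant or tends to infinity. Entries of the second kind contribute $0$ in the limit, since $S(t)$ and $\tau(t)$ tend to $0$. So the constant entries form an initial segment, possibly empty, whose terms sum to $\Phi_\infty^N$.

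By the choice of $\alpha$ and $\beta$, we can complete this segment to a chain $\pi^*$ by appending one or two entries with strictly positive terms. Then $F_\infty(\pi^*)>\Phi_\infty^N$. For all large $s$ we therefore have $F_s(\pi^*)>\Phi_s^N$, which forces $N_s>N$.

Now apply Lemma \ref{ks} to the computable summable sequence $(N_s\delta_s)$. It gives
\[
\Bigl(\min_{s>t}N_s\Bigr)\tau(t)\le\sum_{s>t}N_s\delta_s\le C\tau(t)
\]
for all $t$. This contradicts $N_s\to\infty$.
\end{proof}

The third lemma also follows from the results of Barmpalias and Lewis-Pye (2017).

\begin{lemma}\label{slow}
For every order $g$, we have $\tau(g(t))/\tau(t)\to1$. Also $\sqrt t\,\tau(t)\to\infty$.
\end{lemma}

\begin{proof}
First let $f$ be computable and strictly increasing, with $f(t)>t$. Since $\tau(f(t))=\sum_{k>t}(\Omega_{f(k)}-\Omega_{f(k-1)})$, Lemma \ref{limit} gives $\tau(f(t))/\tau(t)\to L$ for some $L\le1$.

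Write $f^N$ for the $N$th iterate, and put $f^*(t)=f^t(t)$. This function is computable and strictly increasing. Apply Lemma \ref{ks} with $a_{f^*(k)}=\delta_k$ and all other terms zero. It yields $\tau(t)\le C\tau(f^*(t))$, and so $\tau(t)\le C\tau(f^N(t))$ for $t\ge N$. Letting $t\to\infty$ gives $1\le CL^N$ for every $N$. Hence $L=1$.

Given an order $g$, choose such an $f$ with $f(t)\ge g(t)$ and $f(g(t))\ge t$ for all $t$. Then $\tau(g(t))\ge\tau(f(t))\sim\tau(t)$, while $\tau(g(t))\sim\tau(f(g(t)))\le\tau(t)$.

For the last claim, apply Lemma \ref{ks} with $a_{16^j}=2^{-j}$ and all other terms zero. This gives $t^{-1/4}=O(\tau(t))$.
\end{proof}

We can now prove the main result. The tail $\sum_{k>t}2^{-K(k)}$ is known to have the same order of magnitude as $\tau(t)$ (Bienvenu and Shen, 2012; Andreev, 2017, Theorem 3). Part (a) and the first estimate in (b) carry this over to payoffs. Parts (c) and (d) decide whether there is an asymptotic constant.

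\begin{theorem}\label{main}
Let $P$ be either Solomonoff prior, for any universal weight, and let $Z$ be a payoff.
\begin{itemize}
\item[(a)] If $Z$ is computably unbounded, then $T_Z(t)\ge\varepsilon\tau(t)$ and $V_Z(t)\ge\varepsilon t\tau(t)$ for some $\varepsilon>0$ and all $t$.
\item[(b)] If $Z$ is nearly computable, then $T_Z(t)=O(\tau(t))$ and $V_Z(t)=tT_Z(t)+o(t\tau(t))$.
\item[(c)] If $Z$ is nearly computable and $P=\Pall$, then the limits
\[
\kappa(Z)=\lim_{t\to\infty}\frac{T_Z(t)}{\tau(t)}=\lim_{t\to\infty}\frac{V_Z(t)}{t\tau(t)}
\]
exist and are finite. They are positive if $Z$ is also computably unbounded.
\item[(d)] If $Z$ is nearly computable and computably unbounded, and $P=\Ptot$, then neither limit exists.
\end{itemize}
\end{theorem}

\begin{proof}
We drop the subscript $Z$.

(a) Choose a computable injective $G$ with $\phi_{G(k)}=q_{H(k)}$. Each $G(k)$ lies in $I$. The function with value $\delta_k$ at $G(k)$ and value $0$ elsewhere is summable and lower semicomputable. By \eqref{dom}, there is an $\varepsilon'>0$ with $w(G(k))\ge\varepsilon'\delta_k$ for all $k$. So \eqref{post} gives
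\[
w(I)T(t)\ge\sum_{k>t}w(G(k))\ge\varepsilon'\tau(t).
\]
The bound on $V$ follows from $V(t)\ge tT(t)$.

(b) and (c) Take $u$ and $b$ from Definition \ref{near}, and put
\[
R(t)=w(\{i\in J:u(i)>t\}),\qquad B(t)=w(\{i\in I:u(i)>t\}).
\]
Let $u_r(i)$ be the $r$th integer printed on input $i$, if there is one. For $1\le r\le b$, the functions
\begin{align*}
\mu_r(k)&=w(\{i\in J:u_r(i)=k\}),\\
\nu_r(k)&=w(\{i\in J:u_r(i)=k\text{ and }u_{r+1}(i)\text{ is defined}\})
\end{align*}
are summable and lower semicomputable. We have
\[
R(t)=\sum_{r=1}^b\sum_{k>t}\bigl(\mu_r(k)-\nu_r(k)\bigr),
\]
so $R(t)/\tau(t)$ converges to a finite limit by Lemma \ref{limit}.

Let $g$ be an order. Since $I\subseteq J$, this convergence and Lemma \ref{slow} give
\begin{equation}\label{flat}
|B(g(t))-B(t)|\le|R(g(t))-R(t)|=o(\tau(t)).
\end{equation}
For $t\ge b$ we have $B(t+b)\le w(I)T(t)\le B(t-b)$. Together with \eqref{flat}, this yields
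\begin{equation}\label{TB}
w(I)T(t)=B(t)+o(\tau(t)).
\end{equation}
As $B\le R$, it follows that $T=O(\tau)$. Next, splitting the integral for $V$ at $\lfloor\sqrt t\rfloor$ shows that every payoff satisfies
\begin{equation}\label{VT}
0\le V(t)-tT(t)\le\sqrt t+t\bigl(T(\lfloor\sqrt t\rfloor)-T(t)\bigr).
\end{equation}
The right side is $o(t\tau(t))$ by \eqref{flat}, \eqref{TB} and Lemma \ref{slow}. This proves (b). Under $\Pall$ we have $B=R$, so (c) follows from \eqref{TB}, (b) and (a).

(d) By (b) and \eqref{TB}, it is enough to show that $B(t)/\tau(t)$ has no finite limit. We will construct blocks of programs which remove themselves from the prior, by failing to be total, in order to push this ratio away from any proposed limit.

Let $D_e$ be the $e$th set which is c.e.\ in $\emptyset'$. There is a decidable relation $\Theta$ such that $k\notin D_e$ if and only if $\forall\ell\,\exists m\,\Theta(e,k,\ell,m)$. Consider the program which, on an action string of length $\ell$, searches for a witness $m$ for each $\ell'\le\ell$ and then answers as $q_{H(k+b)}$. This gives a computable injective $G$ such that
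\begin{itemize}
\item if $k\notin D_e$, then $\phi_{G(e,k)}=q_{H(k+b)}$, so $G(e,k)\in I$ and $u(G(e,k))\ge k$;
\item if $k\in D_e$, then $\phi_{G(e,k)}$ is not total, so $G(e,k)\notin I$.
\end{itemize}
As in (a), for each $e$ there is an $\varepsilon_e>0$ with $w(G(e,k))\ge2\varepsilon_e\delta_k$ for all $k$.

Using $\emptyset'$, compute $t_0<t_1<\cdots$ with $\tau(t_{j+1})<\tau(t_j)/2$. Define the blocks
\[
G_{e,j}=\{G(e,k):t_j<k\le t_{j+1}\}.
\]
Their weights satisfy
\begin{equation}\label{block}
w(G_{e,j})\ge2\varepsilon_e\bigl(\tau(t_j)-\tau(t_{j+1})\bigr)\ge\varepsilon_e\tau(t_j).
\end{equation}
Let $(r_j)$ be a computable list in which every rational occurs infinitely often, and put
\[
E_{e,j}=G_{e,j}\cup\{i\in I:u(i)>t_j\}.
\]
The function $u$, the set $J$ and the real $w(\N)$ are computable from $\emptyset'$, and non-totality is c.e.\ in $\emptyset'$. So the complement of $E_{e,j}$ is c.e.\ in $\emptyset'$, uniformly in $e$ and $j$. Hence $\emptyset'$ can approximate $w(E_{e,j})=w(\N)-w(\N\setminus E_{e,j})$ from above, and the condition
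\begin{equation}\label{test}
w(E_{e,j})<r_j\tau(t_j)
\end{equation}
is c.e.\ in $\emptyset'$. By the Recursion Theorem relative to $\emptyset'$, there is an $e$ such that $D_e$ is the union of those integer intervals $(t_j,t_{j+1}]$ for which \eqref{test} holds. Fix this $e$.

If \eqref{test} fails at $j$, then every member of $G_{e,j}$ is counted in $B(t_j)$, and
\[
B(t_j)=w(E_{e,j})\ge r_j\tau(t_j).
\]
If \eqref{test} holds at $j$, then no member of $G_{e,j}$ is counted, and \eqref{block} gives
\[
B(t_j)=w(E_{e,j})-w(G_{e,j})<(r_j-\varepsilon_e)\tau(t_j).
\]
In either case $B(t_j)/\tau(t_j)$ lies outside $(r_j-\varepsilon_e,r_j)$.

Every real $L$ lies in $(r-\varepsilon_e,r)$ for some rational $r$, and $r_j=r$ for infinitely many $j$. So $B(t)/\tau(t)$ does not converge to $L$.
\end{proof}

\begin{corollary}\label{rate}
Let $U$ be computable and unbounded from above on infinite runs, with finite runs valued as in Section 4. Let $p$ be computable. Under either Solomonoff prior, $V_{Z_p}(t)/(t\tau(t))$ stays between two positive constants. It converges under $\Pall$ and does not converge under $\Ptot$.
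\end{corollary}

\begin{proof}
The payoff $Z_p$ is nearly computable, and it is computably unbounded by Lemma \ref{reduce}. Apply Theorem \ref{main}.
\end{proof}

\begin{corollary}\label{rank}
Let $P=\Pall$, and let $Z$ and $Z'$ be nearly computable.
\begin{itemize}
\item[(a)] The expectation of $Z$ clipped to $[-t,t]$ is $\bigl(\kappa(Z)-\kappa(-Z)+o(1)\bigr)t\tau(t)$.
\item[(b)] If $Z$ and $Z'$ are computably unbounded, then $V_Z(t)/V_{Z'}(t)$ converges to $\kappa(Z)/\kappa(Z')\in(0,\infty)$.
\item[(c)] For every order $g$, the limits defining $\kappa(Z)$ are unchanged when $Z$ is replaced by $g(\lfloor Z^+\rfloor)$.
\end{itemize}
\end{corollary}

\begin{proof}
The expectation in (a) is $V_Z(t)-V_{-Z}(t)$, and $-Z$ is nearly computable. So (a) and (b) follow from Theorem \ref{main}(c).

For (c), the function $\bar g(t)=\min\{k:g(k)>t\}$ is an order. For large $t$, the tail of $g(\lfloor Z^+\rfloor)$ at $t$ lies between $T_Z(\bar g(t))$ and $T_Z(\bar g(t)-1)$. By Lemma \ref{slow} it therefore equals $(\kappa(Z)+o(1))\tau(t)$. The claim for the capped value follows from \eqref{VT} and Lemma \ref{slow}.
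\end{proof}

\section{Discussion}

De Blanc concluded that expected utility cannot rank policies when utility is unbounded, and he listed several assumptions that one might give up. Our results show what some of these changes achieve.

One option is an uncomputable utility function. Theorem \ref{oracle} says exactly which oracles help. By Arslanov's completeness criterion, no c.e.\ oracle weaker than the halting problem computes a DNC function, so none of them helps. On the other hand, every Martin-L\"of random oracle computes one, so the full strength of the halting problem is not needed.

Another option is to let utility depend on more than the agent's perceptions. Theorems \ref{oracle}(a), \ref{linear} and \ref{main} concern arbitrary payoffs. So divergence persists as long as the agent can compute total environments, consistent with its history, in which its payoff is arbitrarily large.

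One could also accept the divergence and compare policies in another way. Taking the expectation of the difference of their payoffs, as in Colyvan (2008), fails by Corollary \ref{diff}. Capping the utility does better under $\Pall$. By Corollary \ref{rank}(a), a policy with a strictly larger value of $\kappa(Z_p)-\kappa(-Z_p)$ is preferred for every sufficiently high cap. But Corollary \ref{rank}(c) shows how little this value sees. It is the same for a nonnegative utility function as for its exponential, and it is zero for every bounded one.

The ranking also depends on the universal weight, much as the behavior of AIXI does (Leike and Hutter, 2015). Suppose that $U$ is computably unbounded, that $Z_p$ and $Z_{p'}$ are nearly computable, and that $p$ and $p'$ choose different next actions. Take the environments from Lemma \ref{reduce}, with indices $G(k)$ as in the proof of Theorem \ref{main}(a). For integers $M$ and $k_0$, add $M\delta_k$ to $w(G(k))$ for every $k>k_0$. The result is again a universal weight. Before normalization, and for large $t$, this adds at least $M\tau(t)$ to the tail of $Z_p$ and nothing to the tails of $-Z_p$ and $\pm Z_{p'}$. So a large $M$ makes $p$ the preferred policy, while a large $k_0$ makes the added mass $M\tau(k_0)$ as small as we like. The comparison is therefore well defined, but an arbitrarily small change in the prior can reverse it.

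\end{document}
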